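\documentclass[times,review]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\dsph}{\mathbb{S}_+^{d-1}}

\begin{document}

\begin{frontmatter}

\title{On consistency of order selection for multivariate extremes via a coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deng, Tang and Bai proposed a penalized silhouette criterion for the number of atoms of a
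discrete spectral measure, and their main theorem asserts its consistency. We give a short
proof, with the same constants and for the same class of dissimilarity measures. A randomly
chosen extremal point is coupled with the center of its cluster. When there are enough
centers, the two coincide in the limit, and the behavior of the criterion follows by
counting atoms. We also correct the mode of convergence in the theorem. The conclusion holds
in probability for every intermediate sequence $\ell_n$, and almost surely when
$\ell_n/\ln\ln n\to\infty$. The original statement omits the latter condition. We show that
it has a counterexample for every nondecreasing intermediate sequence violating the
condition.
\end{abstract}

\begin{keyword}
clustering \sep coupling \sep multivariate extremes \sep order selection \sep silhouettes
\MSC[2020] Primary 62G32 \sep Secondary 60F15
\end{keyword}

\end{frontmatter}

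\section{Introduction}\label{sec:intro}

The dependence among the large values of a regularly varying random vector is encoded by its
spectral measure, the limit law of its direction given that its norm is large
\cite{beirlant}. For max-linear and related factor models, this measure consists of finitely
many atoms, one for each factor direction \cite{einmahl}. The number of atoms is called the
order of the model.

The atoms can be estimated by clustering the directions of the largest observations.
Jan{\ss}en and Wan \cite{janssen} did so with spherical $k$-means, Fomichov and Ivanovs
\cite{fomichov} with spherical $k$-principal components, and Avella Medina et al.\
\cite{medina} with spectral clustering. To select the order itself, Deng, Tang and Bai
\cite{deng} subtracted a penalty from the simplified average silhouette width
\cite{rousseeuw,hruschka}. Their main result \cite[Theorem 1]{deng} says that the true order
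asymptotically outscores any other by an explicit margin. Their proof, the only one we know
of, introduces a dual dissimilarity as a substitute for the triangle inequality, and carries
two error parameters through four lemmas and two propositions.

This work makes two contributions. The main one is a proof in which those six statements are
replaced by a single short lemma, with no dual dissimilarity and no error parameters. We draw
an extremal point at random, pair it with the center of its cluster, and pass to a weak
limit. If there are at least as many centers as atoms, the two members of the limiting pair
are equal. The limiting centers, weighted by the cluster proportions, then form the spectral
measure itself. This one identity determines the centers and the cluster sizes together, both
at the true order and above it.

The second contribution is a correction. In \cite{deng} the margin is claimed almost surely
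whenever the sequence $\ell_n$ governing the number of extremes satisfies $\ell_n\to\infty$
and $\ell_n/n\to0$. In this generality the claim is false, because the strong law invoked in
\cite[Eq.\ (16) and Proposition 1]{deng} can fail when $\ell_n$ grows very slowly. We prove
the claimed inequality on every sample path on which that law holds. This gives it in
probability under the original hypotheses, and almost surely if $\ell_n/\ln\ln n\to\infty$.
Among nondecreasing sequences, we show that the last condition cannot be weakened at all.

Several ingredients have precedents. Treating a clustering as a finitely supported measure
coupled with the data is a standard viewpoint in quantization; see Pollard \cite{pollard} and
also \cite{canas}. Jan{\ss}en and Wan \cite[Theorem 3.1]{janssen} derived the convergence of
cluster centers from weak convergence and compactness, under a uniqueness assumption on the
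optimal centers that fails above the true order. The alternative that surplus components
either merge or lose their weight is familiar from overfitted mixtures \cite{rousseau}, and
appears in quantitative form in \cite[Lemma 3]{deng}. Below the true order we keep the
pigeonhole idea of \cite[Lemma 1]{deng}. The iterated-logarithm condition is classical for
tail empirical measures \cite{wellner,deheuvels}, and is also used in
\cite[Proposition 3.3]{janssen}. None of these results is assumed below. We use only textbook
facts on weak convergence \cite{billingsley}, the inequalities of Chebyshev and Chernoff, and
the Borel--Cantelli lemmas.

Section \ref{sec:background} fixes the setting and proves the law of large numbers that we
need. Section \ref{sec:order} states and proves the consistency theorem. Section
\ref{sec:nec} gives the counterexample, which the proof does not use, and Section
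\ref{sec:summary} concludes. Throughout, $\delta_{\bw}$ is the unit point mass at $\bw$, and
$\Rightarrow$ denotes weak convergence.

\section{Background}\label{sec:background}

We work in the setting of \cite{deng} and largely keep its notation.

\subsection{Multivariate extremes}\label{sec:MEV}

Let $\bX$ be a random vector in $[0,\infty)^d$, $d\ge2$, which is multivariate regularly
varying with index $\alpha>0$ and whose margins satisfy $\Pr(X_j>x)\sim x^{-\alpha}$ as
$x\to\infty$. Fix two norms $\|\cdot\|_{(r)}$ and $\|\cdot\|_{(s)}$, and let $\dsph$ be the
compact set $\{\mathbf{x}\in[0,\infty)^d:\|\mathbf{x}\|_{(s)}=1\}$. We use regular variation
only in its polar form: there are a constant $c_{(r)}\in(0,\infty)$ and a probability measure
$H$ on $\dsph$, the spectral measure, such that
\begin{equation}\label{eq:MRV}
\lim_{u\to\infty}u\Pr\left(\|\bX\|_{(r)}^\alpha\ge u,\ \bX/\|\bX\|_{(s)}\in B\right)
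=c_{(r)}H(B)
\end{equation}
for every $H$-continuity set $B\subset\dsph$. We assume throughout that
\begin{equation}\label{eq:H}
H=\sum_{i=1}^kp_i\delta_{\ba_i},\qquad \ba_1,\ldots,\ba_k\text{ distinct},\qquad
p_{\min}:=\min_{1\le i\le k}p_i>0,
\end{equation}
and write $A=(\ba_1,\ldots,\ba_k)$.

\subsection{Spherical clustering}\label{sec:clust}

A dissimilarity measure is a continuous symmetric function $D:\dsph\times\dsph\to[0,1]$ that
vanishes exactly on the diagonal. No triangle inequality is required. We fix such a $D$. For
a tuple $A^*=(\bc_1,\ldots,\bc_m)$ of points of $\dsph$, possibly with repetitions, let
\[
a(\bw;A^*)=\min_jD(\bw,\bc_j),\qquad b(\bw;A^*)=\max_i\min_{j\ne i}D(\bw,\bc_j),
\]
with $b=1$ if $m=1$. These are the smallest and second smallest of the numbers
$D(\bw,\bc_j)$. Both are continuous in $(\bw,A^*)$ on a compact set, hence uniformly
continuous.

\begin{Def}\label{Def:clust}
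Let $W$ be a finite multiset in $\dsph$ and let $1\le m\le|W|$. Sums and cardinalities count
multiplicity. An $m$-clustering of $W$ consists of centers $A^*=(\bc_1,\ldots,\bc_m)$
minimizing $\sum_{\bw\in W}a(\bw;A^*)$ over $(\dsph)^m$, and a partition of $W$ into nonempty
multisets $C_1,\ldots,C_m$ such that $D(\bw,\bc_j)=a(\bw;A^*)$ for $\bw\in C_j$.
\end{Def}

Ties may be broken in any way, provided the choice is measurable when $W$ is random. The
separation of the atoms is measured by
\begin{equation}\label{eq:rA}
r_A=\min_{\bw\in\dsph}b(\bw;A)\in(0,1],
\end{equation}
which is positive because no point equals two different atoms. For $k\ge2$, the balls
$B_D(\ba_i,r)=\{\bw:D(\ba_i,\bw)<r\}$ are pairwise disjoint exactly when $b(\cdot\,;A)\ge r$.
Thus $r_A$ is the largest radius for which they are disjoint, as in \cite[Eq.\ (20)]{deng}.
In particular, $D(\ba_i,\ba_j)\ge r_A$ for $i\neq j$. For $k=1$, where the definition by
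balls degenerates, \eqref{eq:rA} gives $r_A=1$.

\subsection{The extremal subsample}\label{sec:sub}

Let $\bX_1,\bX_2,\ldots$ be independent copies of $\bX$. Let $\ell_n>0$ be an intermediate
sequence, meaning that $\ell_n\to\infty$ and $\ell_n/n\to0$. The multiset to be clustered and
its empirical distribution are
\[
W_n=\left\{\bX_h/\|\bX_h\|_{(s)}:\ h\le n,\ \|\bX_h\|_{(r)}^\alpha\ge n/\ell_n\right\},
\qquad H_n=\frac1{|W_n|}\sum_{\bw\in W_n}\delta_{\bw},
\]
with $H_n=0$ if $W_n$ is empty. The only property of the sample that matters for order
selection is
\begin{equation}\label{eq:LLN}
|W_n|\to\infty\quad\text{and}\quad H_n\Rightarrow H.
\end{equation}
The next result is of a classical type (compare \cite{wellner}). We prove it because
\cite[Proposition 1]{deng} cannot be used as stated.

\begin{Pro}\label{Pro:LLN}
Property \eqref{eq:LLN} holds almost surely
\textup{(i)} along the whole sequence, if $\ell_n/\ln\ln n\to\infty$;
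\textup{(ii)} along any fixed subsequence over which $\sum1/\ell_n<\infty$.
\end{Pro}

\begin{proof}[\textbf{\upshape Proof:}]
Let $B$ be an $H$-continuity set with $\lambda:=c_{(r)}H(B)>0$. Let $N(x,u)$ count the
indices $h\le x$ with $\|\bX_h\|_{(r)}^\alpha\ge u$ and $\bX_h/\|\bX_h\|_{(s)}\in B$. This
variable is binomial, and by \eqref{eq:MRV} its mean satisfies $\mu(x,u)\sim\lambda x/u$ as
$x,u\to\infty$. It suffices to show that $N(n,n/\ell_n)/\ell_n\to\lambda$ almost surely.
Indeed, apply this to $B=\dsph$ and to the balls $B_D(\ba_i,r)$ with rational $r\in(0,r_A)$.
We get $|W_n|\to\infty$ and $H_n(B_D(\ba_i,r))\to p_i$. Hence $\liminf_nH_n(O)\ge H(O)$ for
all open $O$, which means $H_n\Rightarrow H$.

In case (ii), the variance of $N(n,n/\ell_n)/\ell_n$ is $O(1/\ell_n)$, so Chebyshev's
inequality and the Borel--Cantelli lemma apply.

In case (i), fix $\rho\in(1,2)$, and round each of $n$ and $n/\ell_n$ up or down to an
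integer power of $\rho$. Each of the resulting pairs has the form
$(x,u)=(\rho^i,\rho^{i-j})$, where $\ln i\sim\ln\ln n$ and
$\rho^{-2}\le\rho^j/\ell_n\le\rho^2$. As $n\to\infty$, we therefore have $i,j\to\infty$ and
$\mu(x,u)/\ln(ij)\to\infty$. For large $n$, Chernoff's inequality gives
\[
\Pr\left\{|N(x,u)/\mu(x,u)-1|>\rho-1\right\}\le2e^{-(\rho-1)^2\mu(x,u)/3}\le(ij)^{-2}.
\]
The bound is summable over distinct pairs $(i,j)$, so almost surely only finitely many of
these events occur. As $N$ is monotone in each argument, $N(n,n/\ell_n)$ lies between its
values at two rounded pairs. Thus almost surely all limit points of
$N(n,n/\ell_n)/(\lambda\ell_n)$ lie in $[(2-\rho)\rho^{-2},\rho^3]$. Let $\rho\downarrow1$
along a sequence.
\end{proof}

\section{Order selection via penalized silhouette}\label{sec:order}

\subsection{The criterion}

For centers $A^*=(\bc_1,\ldots,\bc_m)$ and a probability vector $\bq=(q_1,\ldots,q_m)$, put
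\[
G(A^*,\bq)=m\,\min_jq_j\,\min_{i<j}D(\bc_i,\bc_j),
\]
where the last minimum is $1$ if $m=1$. The function $G$ is continuous and takes values in
$[0,1]$. Given an $m$-clustering of $W$ with proportions $q_j=|C_j|/|W|$, the penalized
average silhouette width of \cite{deng} with parameter $t>0$ is
\begin{equation}\label{eq:St}
S_t=G(A^*,\bq)^t-\frac1{|W|}\sum_{\bw\in W}\frac{a(\bw;A^*)}{b(\bw;A^*)}.
\end{equation}
A ratio $0/0$ may be given any value in $[0,1]$. We write $S_{t,n}(m)$ for the score of an
$m$-clustering of $W_n$, which is defined when $|W_n|\ge m$.

The constants of \cite[Theorem 1]{deng} are
\[
t_0=\frac{\ln(1-r_Ap_{\min})}{\ln(r_Akp_{\min})},\qquad
\Delta_t=(r_Akp_{\min})^t-1+r_Ap_{\min},
\]
where we read $t_0=\infty$ if $r_Akp_{\min}=1$. For $t\in(0,t_0)$ we have $\Delta_t>0$. This
is immediate if $r_Akp_{\min}=1$, and otherwise follows by taking logarithms.

\begin{Thm}\label{Thm:main}
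Assume \eqref{eq:MRV} and \eqref{eq:H}, let $\ell_n$ be an intermediate sequence, and let
$t\in(0,t_0)$. On every sample path satisfying \eqref{eq:LLN},
\begin{equation}\label{eq:main}
\liminf_n\left\{S_{t,n}(k)-S_{t,n}(m)\right\}\ge\Delta_t\quad\text{for all }m\ne k.
\end{equation}
Moreover:
\begin{enumerate}
\item[\textup{(i)}] If $\ell_n/\ln\ln n\to\infty$, then \eqref{eq:main} holds almost surely.
\item[\textup{(ii)}] With no further condition on $\ell_n$, for every $m\ne k$ and
$\epsilon>0$,
\[
\Pr\left\{|W_n|\ge k\vee m,\ S_{t,n}(k)-S_{t,n}(m)>\Delta_t-\epsilon\right\}\to1.
\]
\end{enumerate}
\end{Thm}

Part (i) is \cite[Theorem 1]{deng} with the growth condition added. Proposition
\ref{Pro:nec} below shows why it has to be added.

\subsection{Consistency of order selection}

\subsubsection{A deterministic lemma}

In the following lemma the multisets are not random. Expectations in its proof refer only to
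the auxiliary draw of one point.

\begin{Lem}\label{Lem:main}
Let $W_n$ be any finite multisets in $\dsph$ satisfying \eqref{eq:LLN}, with $H$ as in
\eqref{eq:H}. Set $g_A=G(A,(p_1,\ldots,p_k))$. Then for $t>0$ and fixed $m\ge1$,
\[
\begin{cases}
\limsup_nS_{t,n}(m)\le1-r_Ap_{\min},&\text{if }m<k;\\
\lim_nS_{t,n}(m)=g_A^t,&\text{if }m=k;\\
\limsup_nS_{t,n}(m)\le0,&\text{if }m>k.
\end{cases}
\]
\end{Lem}

\begin{proof}[\textbf{\upshape Proof:}]
Let $A_n$ and $\bq_n$ be the centers and proportions of the $m$-clustering of $W_n$, and put
$G_n=G(A_n,\bq_n)$. Draw $\bU_n$ uniformly from $W_n$, and let $\bV_n$ be the center of its
cluster. Then
\begin{equation}\label{eq:score}
S_{t,n}(m)=G_n^t-\E\,\frac{D(\bU_n,\bV_n)}{b(\bU_n;A_n)}.
\end{equation}
It is enough to prove the claims along a further subsequence of any given subsequence. The
sphere, the probability simplex and the set of probability measures on $\dsph\times\dsph$ are
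all sequentially compact. We may therefore assume that
\[
A_n\to A^*=(\bc_1,\ldots,\bc_m),\qquad\bq_n\to\bq,\qquad(\bU_n,\bV_n)\Rightarrow(\bU,\bV).
\]
Here $\bU$ has law $H$, and $\bV$ has law $\sum_jq_j\delta_{\bc_j}$. By continuity,
$G_n\to G(A^*,\bq)$ and $\E D(\bU_n,\bV_n)\to\E D(\bU,\bV)$.

Suppose $m<k$. One of the $k$ disjoint balls $B_D(\ba_i,r_A)$ contains no $\bc_j$. For that
$i$ we have $D(\bU,\bV)\ge r_A$ on $\{\bU=\ba_i\}$, so $\E D(\bU,\bV)\ge r_Ap_{\min}$. The
first claim follows from \eqref{eq:score}, since $G_n\le1$ and $b\le1$.

Suppose $m\ge k$. The atoms, together with $m-k$ arbitrary points, are competing centers in
Definition \ref{Def:clust}. Hence
\begin{equation}\label{eq:cost}
\E D(\bU_n,\bV_n)\le\E\,a(\bU_n;A)\longrightarrow\E\,a(\bU;A)=0.
\end{equation}
So $\bU=\bV$ almost surely, and their laws agree:
\begin{equation}\label{eq:identity}
\sum_{j=1}^mq_j\delta_{\bc_j}=\sum_{i=1}^kp_i\delta_{\ba_i}.
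\end{equation}

If $m>k$, then \eqref{eq:identity} forces some $q_j$ to vanish or two $\bc_j$ to coincide.
Thus $S_{t,n}(m)\le G_n^t\to0$.

If $m=k$, then \eqref{eq:identity} forces the pairs $(\bc_j,q_j)$ to be a permutation of the
pairs $(\ba_i,p_i)$. Thus $G_n\to g_A$, and $b(\cdot\,;A_n)$ converges uniformly to
$b(\cdot\,;A)\ge r_A$. The expectation in \eqref{eq:score} is then eventually at most
$2\,\E D(\bU_n,\bV_n)/r_A$, which tends to $0$ by \eqref{eq:cost}.
\end{proof}

\subsubsection{Proof of Theorem \ref{Thm:main}}

\begin{proof}[\textbf{\upshape Proof:}]
Since $D(\ba_i,\ba_j)\ge r_A$ for $i\ne j$, we have $g_A\ge r_Akp_{\min}$. Also
$1-r_Ap_{\min}\ge0$. On a sample path satisfying \eqref{eq:LLN}, Lemma \ref{Lem:main}
therefore bounds the left side of \eqref{eq:main} from below by
$g_A^t-(1-r_Ap_{\min})\ge\Delta_t$. Part (i) now follows from Proposition \ref{Pro:LLN}(i).

For part (ii), any subsequence has a further subsequence over which $\sum1/\ell_n<\infty$.
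Along it, \eqref{eq:LLN} and hence \eqref{eq:main} hold almost surely, by Proposition
\ref{Pro:LLN}(ii). The probability in (ii) thus tends to $1$ along a further subsequence of
any subsequence, and so it tends to $1$.
\end{proof}

\begin{Rem}\label{Rem:unif}
The comparison can be made with all competing orders at once. Given $\eta>0$, cover $\dsph$
by finitely many sets, say $M$, within each of which $D\le\eta$. If $m>M$, two centers share
a set, so $S_{t,n}(m)\le\eta^t$ for every $n$. Lemma \ref{Lem:main} handles the finitely many
$m\le M$. Letting $\eta\downarrow0$, we see that \eqref{eq:main} remains true with
$S_{t,n}(m)$ replaced by its maximum over $m\le|W_n|$, $m\ne k$. Under \eqref{eq:LLN}, the
true order is therefore eventually the unique maximizer of the score, with no upper bound
imposed on the candidates.
\end{Rem}

\section{Necessity of the growth condition}\label{sec:nec}

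If $\ell_n$ grows too slowly, an atom of small mass goes unrepresented in $W_n$ for
infinitely many $n$. The next result makes this precise by the usual method of independent
blocks. It applies, for example, to $\ell_n=\ln\ln(n+2)$.

\begin{Pro}\label{Pro:nec}
Let $\ell_n$ be a nondecreasing intermediate sequence with $\liminf_n\ell_n/\ln\ln n<\infty$.
There is a model as in Section \ref{sec:background}, with $d=k=2$, such that almost surely
\[
\liminf_{n\to\infty,\ |W_n|\ge2}\left\{S_{t,n}(2)-S_{t,n}(1)\right\}\le0
\quad\text{for all }t>0.
\]
In particular, \eqref{eq:main} fails almost surely for every $t\in(0,t_0)$.
\end{Pro}

\begin{proof}[\textbf{\upshape Proof:}]
Choose $K\ge1$ with $\ell_n\le K\ln\ln n$ for infinitely many $n$, and put $\theta=1/(8K)$.
Take $\alpha=1$, let both norms be the $1$-norm, and let $D(\bu,\bw)=\|\bu-\bw\|_1/2$. Set
\[
\ba_1=(1,0),\qquad\ba_2=\frac{(1/2-\theta,\,1/2)}{1-\theta},\qquad\mathbf{e}=(0,1),\qquad
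H=\theta\delta_{\ba_1}+(1-\theta)\delta_{\ba_2}.
\]
Let $\bT$ have law $H$, let $R$ be independent of $\bT$ with $\Pr(R\ge x)=2/x$ for $x\ge2$,
and define $\bX=(R-1)\bT+\mathbf{e}$. Then $\|\bX\|_1=R$ and $D(\bX/R,\bT)\le1/R$, so $\bX$
is regularly varying and \eqref{eq:MRV} holds with $c_{(r)}=2$. Since $\E\bT=(1/2,1/2)$ and
$\bX-R\bT$ is bounded, both margins satisfy $\Pr(X_j>x)\sim1/x$. The law of $\bX/R$ has no
atoms, so the example does not rely on repeated data points. Build the sample $\bX_h$ from
independent copies $(R_h,\bT_h)$ of $(R,\bT)$.

Let $n_j=(j!)^2$, so that $\ln\ln n_j\sim\ln j$, and let
$\mathcal{J}=\{j\ge2:\ell_{n_j}\le2K\ln j\}$. Suppose $\ell_n\le K\ln\ln n$ and
$n_J\le n<n_{J+1}$ with $J$ large. For $J/2\le j\le J$, monotonicity gives
$\ell_{n_j}\le K\ln\ln n_{J+1}\le2K\ln j$. So $\mathcal{J}$ contains all integers in
$[J/2,J]$ for infinitely many $J$, and $\sum_{j\in\mathcal{J}}1/j=\infty$.

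Below, $j\in\mathcal{J}$ is large. Call an index $h$ extreme at stage $j$ if
$R_h\ge n_j/\ell_{n_j}$. This has probability $\pi_j=2\ell_{n_j}/n_j$, which tends to $0$.
Let $F_j$ be the event that, among the indices in $(n_{j-1},n_j]$ that are extreme at stage
$j$, none has $\bT_h=\ba_1$ and at least two have $\bT_h=\ba_2$. The first requirement has
probability at least
\[
(1-\theta\pi_j)^{n_j}\ge e^{-2\theta\pi_jn_j}=e^{-4\theta\ell_{n_j}}\ge1/j.
\]
Conditionally on it, the count in the second requirement is binomial with mean at least
$(n_j-n_{j-1})(1-\theta)\pi_j\to\infty$. Hence $\Pr(F_j)\ge1/(2j)$. The events $F_j$ are
independent, so almost surely infinitely many of them occur. On the other hand, the
probability that some $h\le n_{j-1}$ is extreme at stage $j$ is at most
$n_{j-1}\pi_j\le4Kj^{-2}\ln j$. This is summable, so almost surely it happens for only
finitely many $j\in\mathcal{J}$.

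Consequently, almost surely there are infinitely many $n$ for which $|W_n|\ge2$ and
$D(\bw,\ba_2)\le\ell_n/n$ for all $\bw\in W_n$. For such $n$, comparing the optimal single
center with $\ba_2$ gives $S_{t,n}(1)\ge1-\ell_n/n$. Since $S_{t,n}(2)\le1$ and
$\ell_n/n\to0$, the claim follows.
\end{proof}

Together with Theorem \ref{Thm:main}(i), this shows that for a nondecreasing intermediate
sequence, \eqref{eq:main} holds almost surely in all models if and only if
$\ell_n/\ln\ln n\to\infty$.

\section{Summary and Discussion}\label{sec:summary}

The consistency of the penalized silhouette comes down to a pigeonhole argument below the
true order, and to the identity \eqref{eq:identity} at and above it. The argument recovers
the constants $t_0$ and $\Delta_t$ of \cite{deng}, and also gives the exact limit $g_A^t$ of
the score at the true order.

Lemma \ref{Lem:main} involves the data only through \eqref{eq:LLN}. It therefore applies to
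rank-standardized or dependent observations whenever \eqref{eq:LLN} is known for them. The
optimality of the centers enters only in \eqref{eq:cost}, so centers whose cost is within a
constant factor of the minimum serve equally well. The compactness argument gives no rate of
convergence, however. The explicit estimates of \cite{deng} are also used there for
large-deviation bounds, which we have not addressed.

\end{document}
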